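\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ppad}{\mathsf{PPAD}}
\newcommand{\ssg}{\mathsf{SimSG}}
\newcommand{\tbsg}{\mathsf{TBSG}}
\newcommand{\otbsg}{\mathsf{O}\text{-}\mathsf{TBSG}}
\newcommand{\pc}{\textsf{Pure-Circuit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of $\ppad$-Completeness for Approximate\\
Stationary Equilibria of Turn-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

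\begin{document}
\maketitle

\begin{abstract}
Jin, Muthukumar and Sidford proved that computing a stationary $\eps$-Nash equilibrium of a general-sum turn-based stochastic game is $\ppad$-complete for a small constant $\eps$ and every discount factor in $[1/2,1)$, when each player controls one state and evaluates play from that state. We give a short proof of this theorem. For hardness, we show that the payoffs of a bipartite two-action polymatrix game of degree three can be read as transition probabilities. The analysis consists of summing one geometric series, and it also yields the known two-player version of the theorem. For membership, which holds for all explicitly given discounted stochastic games, we use a projection map that needs no case analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic game~\cite{Sha53}, the players' actions at the current state determine their rewards and the distribution of the next state. With discounted rewards there is always a Nash equilibrium (NE) in stationary strategies~\cite{Fin64,Tak64}. When players move simultaneously ($\ssg$s), finding one is at least as hard as solving a normal-form game. This reason for hardness is absent in turn-based games ($\tbsg$s), where only one player acts at each state.

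Jin, Muthukumar and Sidford~\cite{JMS22} showed that approximating a stationary NE of a $\tbsg$ is nevertheless $\ppad$-complete. They identify two obstacles to a hardness proof. A player's value is a nonlinear function of the strategies, and it depends on states arbitrarily far away. Their proof, like those of~\cite{DGZ22,HN25}, simulates a circuit inside the stochastic game and deals with these obstacles gate by gate. We ask: \emph{can both obstacles be removed at once, without reference to any circuit?} They can, and the result is a much shorter proof. Table~\ref{tab:compare} compares the approaches.

\paragraph{Hardness:}
We start from two-action polymatrix games on bipartite graphs of degree three. Each node becomes a state, and one sink is added. For every strategy profile, the value of a state to its owner is proportional to the normalized payoff of the corresponding node, up to a small error (Lemma~\ref{lem:value}). An approximate NE of the stochastic game is therefore itself an approximate NE of the polymatrix game. No gates need to be checked and no rounding is needed.

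\paragraph{Membership:}
We add to each mixed action its vector of action values and project back onto the simplex. The inequality that characterizes the projection turns an approximate fixed point into an approximate NE.

\paragraph{Summary and additional implications:}
These two arguments give the completeness theorem of~\cite{JMS22}, with constant accuracy measured from each player's own state, any discount factor in $[1/2,1)$, two actions per state, and nonzero rewards at no more than four states per player. The same construction gives the two-player hardness theorem of~\cite{DGZ22}. We do not revisit the polynomial-time algorithms in~\cite{JMS22}.

The main proof imports two facts: Brouwer fixed points can be approximated in $\ppad$, and polymatrix games are hard to approximate. The second comes from the paper of Rubinstein~\cite{Rub18} on which~\cite{JMS22} also relies. It concerns one-shot games with local, multilinear payoffs, where neither obstacle arises. For a direct comparison with~\cite{HN25}, Appendix~\ref{app:pure} derives the case we need from their starting point, \pc, in a few lines.

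\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|p{6.3cm}|l|}
\hline
Proof & Reduces from & Work inside the stochastic game & Stated for\\
\hline\hline
\cite{JMS22} & generalized circuits & pseudo-linearity, dummy paths, six gadgets, a composition argument & one state each\\
\hline
\cite{DGZ22} & generalized circuits & gadgets, valid colorings, conversion to well-supported equilibria & two players\\
\hline
\cite{HN25} & \pc & three gadgets, a tail bound carried through each, four inequalities on thresholds & two players\\
\hline
Here & polymatrix games & one tail bound & both\\
\hline
\end{tabular}
\caption{Proofs of $\ppad$-hardness for approximate stationary NE in discounted $\tbsg$s.}\label{tab:compare}
\end{table}

\paragraph{Paper organization:}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:overview} states the results, and Section~\ref{sec:related} discusses earlier work. The whole proof is in Sections~\ref{sec:member} and~\ref{sec:hard}, which are independent of each other. The appendices treat variants and are not needed for it.

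\section{Preliminaries}\label{sec:prelim}

\paragraph{Stochastic games.}
A $\ssg$ has finitely many players, a finite state set $\calS$ and a discount factor $\gamma\in(0,1)$. Each player $i$ who \emph{controls} state $s$ has a finite action set $\calA_{i,s}$ there. A joint action $\ba$ at $s$ gives every player $i$ a reward $r_{i,s,\ba}\in[-1,1]$, and the next state is drawn from a distribution $p_{s,\ba}$. All data are rational and listed explicitly. In a $\tbsg$ each state has exactly one controller, its \emph{owner}. An $\otbsg$ is a $\tbsg$ in which each player owns exactly one state.

\paragraph{Strategies and values.}
A stationary strategy profile $\pi$ specifies a distribution $\pi_{i,s}$ on each $\calA_{i,s}$, and actions are drawn independently. Write $P^\pi$ for the resulting transition matrix and $r_i^\pi$ for player $i$'s vector of expected rewards. Her vector of values, indexed by the initial state, is
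\[
V_i^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^t r_i^\pi=(I-\gamma P^\pi)^{-1}r_i^\pi .
\]

\paragraph{Nash equilibrium.}
We call $\pi$ an \emph{$\eps$-NE} if
\begin{equation}\label{eq:ne}
V_i^{(\pi_i',\pi_{-i})}(s)\le V_i^\pi(s)+\eps
\end{equation}
for every player $i$, every stationary deviation $\pi_i'$, and every state $s$ that $i$ controls. For $\otbsg$s this is the notion used in the hardness theorem of~\cite{JMS22}. The $\eps$-NE is \emph{perfect} if~\eqref{eq:ne} holds at all states. A \emph{uniform-start $\eps$-NE} need only satisfy the average of~\eqref{eq:ne} over $s\in\calS$. A perfect $\eps$-NE meets all three definitions.

\paragraph{Polymatrix games.}
A two-action polymatrix game is played by the nodes of a graph without loops. Let $N(v)$ be the set of neighbors of $v$, and let $x_v\in[0,1]$ be the probability that $v$ plays action $1$. Given rational entries $A_{vw}(a,b)\in[0,1]$, action $a\in\{0,1\}$ pays node $v$
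\[
u_v(a,x)=\sum_{w\in N(v)}\bigl[(1-x_w)A_{vw}(a,0)+x_wA_{vw}(a,1)\bigr].
\]
Put $u_v(x)=(1-x_v)u_v(0,x)+x_vu_v(1,x)$. The \emph{regret} of $v$ is $\max_a u_v(a,x)-u_v(x)$, and $x$ is an \emph{$\eta$-NE} if all regrets are at most $\eta$.

\paragraph{Results that we use.}
The first is the source of hardness, and the second is the standard criterion for membership.

\begin{fact}[{\cite[Theorem 1]{Rub18}}]\label{fact:poly}
There is a constant $\eps_0>0$ such that computing an $\eps_0$-NE of a two-action polymatrix game on a bipartite graph of maximum degree three is $\ppad$-hard.
\end{fact}

\begin{fact}[{\cite[Proposition 2.2]{EY10}}]\label{fact:brouwer}
Suppose that each instance $J$ of a problem determines a nonempty polytope $D_J$, given by rational inequalities computable in polynomial time, and a map $F_J\colon D_J\to D_J$. Suppose that $F_J$ can be evaluated in polynomial time at rational points and is $2^{\mathrm{poly}(|J|)}$-Lipschitz. Then the following problem is in $\ppad$: given $J$ and a rational $\delta>0$, find a rational $x\in D_J$ with $\|F_J(x)-x\|_\infty\le\delta$.
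\end{fact}

\section{Overview of results and techniques}\label{sec:overview}

\subsection{Complexity of NE in $\ssg$s}

\begin{theorem}[Membership]\label{thm:member}
Given a $\ssg$ and a rational $\eps>0$, with $\gamma$ and $\eps$ written in binary, computing a perfect $\eps$-NE is in $\ppad$.
\end{theorem}

This contains \cite[Theorem 7]{JMS22}. Both proofs given there use a version of Nash's map, whose approximate fixed points are analyzed by cases according to the probability placed on bad actions. With a projection in its place, that analysis becomes the single line~\eqref{eq:vi}.

\subsection{Complexity of NE in $\tbsg$s}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $\eps_1>0$ such that, for all rational $\gamma\in[1/2,1)$ and $\eps\in(0,\eps_1]$, computing an $\eps$-NE of a $\gamma$-discounted $\tbsg$ is $\ppad$-complete. Hardness holds with rewards in $[0,1]$ and at most two actions per state, in each of the following classes:
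\begin{enumerate}
\item[(a)] $\otbsg$s in which each player has nonzero rewards at no more than four states;
\item[(b)] two-player $\tbsg$s.
\end{enumerate}
The same statements hold for perfect $\eps$-NE.
\end{theorem}

Part (a) contains Theorem 4 of~\cite{JMS22}, whose formal hardness statements are Theorem 9 and Corollary 3 there. Part (b) contains \cite[Theorem 3.1]{DGZ22}.

The idea is as follows. After normalization, the payoff of an action in a polymatrix game is a constant plus a nonnegative combination $\sum_w m_wx_w$, with $\sum_w m_w\le1$. Such a sum can be collected in two turns. The owner of $v$ acts, play moves to $w$ with probability proportional to $m_w$, and she is paid the bit that the owner of $w$ then plays. Stationarity prevents the owner of $w$ from reacting to the first move, so the two moves are in effect simultaneous. Play does continue after these two turns. However, if each step has discounted survival probability at most $\lambda$, then the payoff we want has order $\lambda$ and everything later has order $\lambda^2$.

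\section{Related work}\label{sec:related}

\paragraph{Hardness of turn-based games:}
Daskalakis, Golowich and Zhang~\cite{DGZ22} proved hardness for two players concurrently with~\cite{JMS22}. The closest work to ours, and the simplest earlier proof we know, is that of Hansen and Nie~\cite{HN25}. They reduce from the \pc{} problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}. For $\gamma=1/2$ and values scaled by $1-\gamma$, they obtain hardness for every $\eps<(3-2\sqrt2)/288$. This constant is better than the unoptimized one in our Appendix~\ref{app:pure}. Farina, Kontogiannis, Panageas and Pollatos~\cite{FKPP26} use \pc{} gadgets for coarse correlated equilibria of single-controller games.

\paragraph{What the reduction borrows:}
Several ingredients appear in~\cite{HN25}: one state per node, ownership given by a bipartition, moves toward the nodes that a player reads, a reward equal to the other player's action, and a geometric bound on later rewards. A small discount factor is used to suppress later rewards in~\cite{DGZ22,FKPP26}. Simulating a smaller discount factor with a sink is standard, and appears in \cite[Appendix C]{JMS22}. Our contribution is the observation that these ingredients reproduce entire payoff functions, so that the stochastic game never has to implement a gate. The authors of~\cite{JMS22} ask about direct reductions relating $\tbsg$s to graphical games. Section~\ref{sec:hard} gives one from the graphical games of Fact~\ref{fact:poly} to $\tbsg$s.

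\paragraph{Membership:}
Membership for $\ssg$s is due to Deng, Li, Mguni, Wang and Yang~\cite{DLMWY21} and to~\cite{JMS22}. The passage from one-step deviations to arbitrary ones is classical, and is also used in the second proof in~\cite{JMS22}. The projection map is the usual fixed-point form of a variational inequality. G\"ul, Pearce and Stacchetti~\cite{GPS93} used it for normal-form games.

\section{Membership of $\ssg$s in $\ppad$}\label{sec:member}

Let $H=1/(1-\gamma)$, so that $\|V_i^\pi\|_\infty\le H$ and $1+\gamma H=H$. The profiles form a product of simplices in $\R^d$, where $d=\sum_{i,s}|\calA_{i,s}|$. For a player $i$ who controls $s$, and $a\in\calA_{i,s}$, define
\[
Q_{i,s}^\pi(a)=\E\bigl[r_{i,s,\ba}+\gamma\ip{p_{s,\ba}}{V_i^\pi}\bigr],
\]
where $i$ plays $a$ and the other actions in $\ba$ are drawn from $\pi$. The quantity in brackets lies in $[-H,H]$, and its expectation is $V_i^\pi(s)$ when all of $\ba$ is drawn from $\pi$. Define $F$ by
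\[
F(\pi)_{i,s}=\text{the Euclidean projection of }\pi_{i,s}+Q_{i,s}^\pi\text{ onto the simplex over }\calA_{i,s}.
\]

\begin{lemma}\label{lem:lip}
$F$ can be evaluated in polynomial time and is $2d^2H^2$-Lipschitz in $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
The values solve a linear system. The projection of a vector $z$ has entries $\max(z_a-\tau,0)$, where the number $\tau$ that makes them sum to one is found by sorting.

Let $\Delta=\|\pi-\pi'\|_1$ and $D=\|V_i^\pi-V_i^{\pi'}\|_\infty$. At each state the two laws of $\ba$ are product distributions, so they are within $\Delta$ in $\ell_1$, whether or not $i$'s action is fixed. Hence $D$ and every $|Q_{i,s}^\pi(a)-Q_{i,s}^{\pi'}(a)|$ are at most $H\Delta+\gamma D$. This gives $D\le H^2\Delta$, and then $H\Delta+\gamma D\le H^2\Delta$. Projection does not increase Euclidean distances, so $\|F(\pi)-F(\pi')\|_\infty\le\Delta+dH^2\Delta\le2d^2H^2\|\pi-\pi'\|_\infty$.
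\end{proof}

\begin{lemma}\label{lem:fix}
If $\|F(\pi)-\pi\|_\infty\le\delta:=\eps/(H(2+dH))$, then $\pi$ is a perfect $\eps$-NE.
\end{lemma}

\begin{proof}
Write $x=\pi_{i,s}$, $y=F(\pi)_{i,s}$ and $Q=Q_{i,s}^\pi$. Since $y$ is the projection of $x+Q$, every $z$ in the simplex satisfies $\ip{x+Q-y}{z-y}\le0$. Therefore
\begin{equation}\label{eq:vi}
\ip{Q}{z-x}\le\ip{y-x}{z-y}+\ip{Q}{y-x}\le(2+dH)\delta=\eps/H .
\end{equation}
For a deviation $\pi'=(\pi_i',\pi_{-i})$ it follows that, entrywise,
\[
(I-\gamma P^{\pi'})(V_i^{\pi'}-V_i^\pi)=r_i^{\pi'}+\gamma P^{\pi'}V_i^\pi-V_i^\pi\le(\eps/H)\mathbf 1 .
\]
Indeed, at a state that $i$ controls this is~\eqref{eq:vi} with $z=\pi'_{i,s}$, and at any other state the middle expression is zero. The matrix $(I-\gamma P^{\pi'})^{-1}$ is nonnegative with row sums $H$. Multiplying by it gives $V_i^{\pi'}-V_i^\pi\le\eps\mathbf 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:member}]
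By Lemma~\ref{lem:lip}, Fact~\ref{fact:brouwer} applies to $F$. Use it with the $\delta$ of Lemma~\ref{lem:fix}.
\end{proof}

\section{Hardness of $\tbsg$s}\label{sec:hard}

We first normalize the polymatrix game so that its coefficients can serve as probabilities.

\begin{definition}
A \emph{normalized game} is a two-action game on a bipartite graph of maximum degree three with payoffs
\[
u_v(a,x)=c_{v,a}+\sum_{w\in N(v)}m_{v,a,w}\,x_w,
\qquad c_{v,a}\in[0,1],\quad m_{v,a,w}\ge0,\quad \sum_{w}m_{v,a,w}\le1 .
\]
\end{definition}

\begin{lemma}\label{lem:normal}
For some rational constant $\eta\in(0,1]$, computing an $\eta$-NE of a normalized game is $\ppad$-hard.
\end{lemma}

\begin{proof}
In a game from Fact~\ref{fact:poly}, add $\sum_{w\in N(v)}x_w$ to both payoffs of $v$ and divide by $6$. This divides every regret by $6$. The new coefficients are
\[
c_{v,a}=\tfrac16\sum_{w\in N(v)}A_{vw}(a,0)\in[0,\tfrac12],
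\qquad
m_{v,a,w}=\tfrac16\bigl(1+A_{vw}(a,1)-A_{vw}(a,0)\bigr)\in[0,\tfrac13].\qedhere
\]
\end{proof}

\paragraph{The construction.}
Fix a normalized game and a rational $\lambda\in(0,\gamma]$. Assign an owner to each node so that adjacent nodes have different owners. The states are the nodes, together with an absorbing sink that has one action and pays nothing. At node $v$ the owner chooses $a\in\{0,1\}$, with the following effects.
\begin{itemize}
\item \emph{Rewards:} the owner of $v$ receives $\lambda c_{v,a}$. Each player who owns a neighbor of $v$ receives $a$. All other players receive $0$.
\item \emph{Transitions:} play moves to $w\in N(v)$ with probability $(\lambda/\gamma)\,m_{v,a,w}$, and to the sink with the remaining probability.
\end{itemize}
A stationary profile of this $\tbsg$ is a vector $x$ of probabilities of playing $1$, just as in the normalized game.

\begin{lemma}\label{lem:value}
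For every profile $x$ and every node $v$ with owner $i$,
\[
\lambda u_v(x)\;\le\;V_i^x(v)\;\le\;\lambda u_v(x)+\frac{\lambda^2}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Start at $v$. If the first action is $a$, then steps $0$ and $1$ give player $i$ expected discounted reward
\[
\lambda c_{v,a}+\gamma\sum_{w\in N(v)}\frac{\lambda}{\gamma}\,m_{v,a,w}\,x_w=\lambda u_v(a,x).
\]
Averaging over $a$ gives $\lambda u_v(x)$. At step $t$ the play is outside the sink with probability at most $(\lambda/\gamma)^t$, and all rewards lie in $[0,1]$. So step $t$ contributes between $0$ and $\lambda^t$ to the value. Sum over $t\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every perfect $\eps$-NE is an $\eps$-NE. So Theorem~\ref{thm:member} gives membership for both notions, and it suffices to prove hardness for $\eps$-NE.

Take $\eta$ from Lemma~\ref{lem:normal}, and set $\lambda=\eta/4\le\gamma$ and $\eps_1=\eta^2/8$. Let $x$ be an $\eps$-NE of the $\tbsg$ above, with $\eps\le\eps_1$. Fix a node $v$ with owner $i$ and an action $a$, and let $x'$ be $x$ with $x_v$ replaced by $a$. This is a deviation by player $i$ alone, and $u_v(x')=u_v(a,x)$. Applying Lemma~\ref{lem:value} to $x'$ and to $x$ gives
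\[
\lambda u_v(a,x)\le V_i^{x'}(v)\le V_i^x(v)+\eps\le\lambda u_v(x)+\frac{\lambda^2}{1-\lambda}+\eps .
\]
Thus every regret in the normalized game is at most
\begin{equation}\label{eq:regret}
\frac{\lambda}{1-\lambda}+\frac{\eps}{\lambda},
\end{equation}
which is at most $\eta/2+\eta/2$. So $x$ is an $\eta$-NE of the normalized game.

For (a), give each node its own player, and give the sink to a dummy player. The owner of $v$ is then rewarded only at $v$ and at its at most three neighbors. For (b), give each side of the bipartition to one player, and give the sink to either.
\end{proof}

\appendix
\part*{Supplementary material}

\section{An explicit constant from \pc}\label{app:pure}

Here we prove Lemma~\ref{lem:normal} with $\eta=1/49$, without Fact~\ref{fact:poly}. The argument is a simplified form of the threshold reductions in~\cite{DFHM22}.

An instance of \pc{} is a set of nodes and gates. The nodes of each gate are distinct, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node subject to the following rules.
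\begin{itemize}
\item \textsf{NOT} (one input, one output): if the input is $b\in\{0,1\}$, the output is $1-b$.
\item \textsf{OR} (two inputs, one output): the output is $0$ if both inputs are $0$, and is $1$ if some input is $1$.
\item \textsf{PURIFY} (one input, two outputs): some output lies in $\{0,1\}$, and if the input is $b\in\{0,1\}$, both outputs are $b$.
\end{itemize}

\begin{fact}[{\cite[Corollary 2.3]{DFHM22}}]\label{fact:pure}
\pc{} is $\ppad$-complete, even if every node is an input of exactly one gate, and the graph joining the inputs of each gate to its outputs is bipartite with maximum degree three.
\end{fact}

Let $I(v)$ be the set of inputs of the gate that outputs $v$. Let $\sigma_v=-1$ if this gate is \textsf{NOT}, and $\sigma_v=1$ otherwise. Let $\theta_v=4/7$ if $v$ is the second output of a \textsf{PURIFY} gate, and $\theta_v=2/7$ otherwise. We round $x_v\le1/7$ to $0$, $x_v\ge6/7$ to $1$, and all other values to $\bot$.

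\begin{lemma}\label{lem:round}
Let $x$ have entries in $[0,1]$. For each $v$, let $y_v$ be the mean or the maximum of $(x_w)_{w\in I(v)}$, and put $g_v=\sigma_v(y_v-\theta_v)$. The rounding of $x$ is a solution provided that, for every $v$,
\begin{equation}\label{eq:threshold}
g_v\ge\tfrac17\implies x_v\ge\tfrac67,
\qquad
g_v\le-\tfrac17\implies x_v\le\tfrac17 .
\end{equation}
\end{lemma}

\begin{proof}
If all inputs round to $0$, then $y_v\le1/7\le\theta_v-1/7$. If some input rounds to $1$, then $y_v\ge6/(7|I(v)|)\ge\theta_v+1/7$. In both cases~\eqref{eq:threshold} gives the required output. Finally, consider a \textsf{PURIFY} gate with input $w$. Its first output rounds to $1$ if $x_w\ge3/7$, and its second rounds to $0$ if $x_w\le3/7$.
\end{proof}

\begin{proof}[Second proof of Lemma~\ref{lem:normal}]
Let action $1$ pay $v$ the mean $y_v$, and let action $0$ pay $\theta_v$. Exchange the two payoffs if $\sigma_v=-1$. This is a normalized game with $u_v(1,x)-u_v(0,x)=g_v$. A $1/49$-NE satisfies $(1-x_v)g_v\le1/49$ and $-x_vg_v\le1/49$, which imply~\eqref{eq:threshold}.
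\end{proof}

With $\lambda=1/100$ and $\eps=10^{-4}$, the bound~\eqref{eq:regret} is $1/99+1/100<1/49$. So Theorem~\ref{thm:main} holds with $\eps_1=10^{-4}$, and for every rational $\gamma\in[1/100,1)$.

\section{Deterministic transitions}\label{app:det}

Our construction uses chance moves, as do the sum and subtraction gadgets of~\cite{JMS22}. Section 3.4 of that paper also mentions hardness for deterministic transitions. This variant has a short proof if three actions per state are allowed.

\begin{proposition}
For every rational $\gamma\in(0,1)$, computing a $\gamma/49$-NE is $\ppad$-hard in $\gamma$-discounted $\otbsg$s with deterministic transitions and at most three actions per state. With rewards restricted to $[0,1]$, the same holds at accuracy $\gamma/98$.
\end{proposition}

\begin{proof}
Take an instance from Fact~\ref{fact:pure}. Each node $v$ is a state with its own player, who either \emph{stops}, by moving to a sink that pays nothing, or moves to a node of her choice in $I(v)$. Let $x_v$ be the probability that she does not stop. At a state $w\in I(v)$, player $v$ receives $-\sigma_v\theta_v$ if $w$ stops and $\sigma_v(1-\theta_v)$ otherwise. She receives nothing elsewhere. Her expected reward per visit to $w\in I(v)$ is thus $\sigma_v(x_w-\theta_v)$. Taking $y_v$ to be the maximum in Lemma~\ref{lem:round}, the largest of these rewards is $g_v$, since $\sigma_v=-1$ occurs only with a single input. We check~\eqref{eq:threshold} at a $\gamma/49$-NE $\pi$.

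Suppose $g_v\le-1/7$. No state has positive expected reward for $v$, so step $1$ alone shows that $V_v^\pi(v)\le-\gamma x_v/7$. Stopping yields $0$, and hence $x_v\le1/7$.

Suppose $g_v\ge1/7$, attained at $w$. Let $V^*$ be the optimal value function of player $v$ against $\pi_{-v}$; it is attained by a stationary policy. If $I(v)$ has a second element, that state can be entered only from $v$, because it is an input of no other gate. So if $v$ always moves to $w$, the second state is never visited. This shows $V^*(v)\ge\gamma/7$. Each $w'\in I(v)$ satisfies $\gamma V_v^\pi(w')\le\gamma V^*(w')\le V^*(v)$, and stopping yields $0$, so $V_v^\pi(v)\le x_vV^*(v)$. Thus $\gamma/49\ge(1-x_v)V^*(v)\ge(1-x_v)\gamma/7$, and $x_v\ge6/7$.

For the last claim, replace every reward $r$, including those at the sink, by $(1+r)/2$. This halves all differences of values.
\end{proof}

\section{The uniform initial distribution}\label{app:uniform}

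As in~\cite{JMS22}, the constant accuracy in Theorem~\ref{thm:main} is measured from the states that a player controls. Passing to a uniform start costs a factor of $|\calS|$ there, and it does so here. For two players,~\cite{DGZ22} avoids this loss under the PCP-for-$\ppad$ hypothesis of~\cite{BPR16}. Our construction recovers both statements.

We use the hypothesis in the following form. For some rational constants $\eps_0,\beta\in(0,1)$ it is $\ppad$-hard, in the games of Fact~\ref{fact:poly}, to find a profile in which at most a $\beta$ fraction of the nodes have regret above $\eps_0$. A proof of its generalized-circuit version is announced in~\cite{Ope26}; we treat it as an assumption.

\begin{proposition}
Let $\gamma\in[1/2,1)$ be rational. Computing a uniform-start $(\eps_1/|\calS|)$-NE is $\ppad$-hard in both classes of Theorem~\ref{thm:main}. Under the PCP-for-$\ppad$ hypothesis, computing a uniform-start $\eps$-NE is $\ppad$-hard in class (b) for some constant $\eps>0$.
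\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only deviations $x'$ that change a single state $v$. If $\tau$ is the hitting time of $v$, with $\gamma^\infty=0$, then
\[
V_i^{x'}(s)-V_i^x(s)=\E_s[\gamma^\tau]\,\bigl(V_i^{x'}(v)-V_i^x(v)\bigr).
\]
A gain above $\eps_1$ at $v$ therefore gives an average gain above $\eps_1/|\calS|$. This proves the first claim.

For the second, consider the two-player construction on $n$ nodes with $\lambda\le1/2$, and let $x$ be a uniform-start $\eps$-NE. Let $\rho_v$ be the regret of $v$ in the normalized game. Let player $i$ switch, at all her nodes, to best responses to $x$ in that game. Her nodes are pairwise nonadjacent, so by Lemma~\ref{lem:value} she gains at least $\lambda\rho_v-2\lambda^2$ from each node $v$ that she owns. From any other node, her reward at step $0$ is unchanged, step $1$ contributes between $0$ and $\lambda^2$, and later steps contribute between $0$ and $2\lambda^2$. So she loses at most $3\lambda^2$ there. Summing over all states and both players gives $\lambda\sum_v\rho_v-6\lambda^2n\le2\eps(n+1)$, and hence
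\[
\frac1n\sum_v\rho_v\le\frac{4\eps}{\lambda}+6\lambda .
\]
Take $\eta=\eps_0/6$, $\lambda=\beta\eta/12$ and $\eps=\beta\eta\lambda/8$, so that the right side is $\beta\eta$. By Markov's inequality at most a $\beta$ fraction of the nodes have $\rho_v>\eta$. These are exactly the nodes with regret above $\eps_0$ before the normalization of Lemma~\ref{lem:normal}.
\end{proof}

\end{document}
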